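# Sharp convergence conditions for distributed ADMM with linear updates over directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed ADMM of Rokade and Kalaimani, which replaces exact averaging by $B$ communication rounds over a directed network. For $\mu$-strongly convex and $L$-smooth local functions, we show that it converges geometrically for every $B\ge1$ when the penalty parameter is at most $\mu$, and we find its exact worst-case rate. The threshold $\mu$ is sharp for every $B$. Larger penalties give a rate $1-\Theta(\sqrt{\mu/L})$ if the averaging is accurate enough. We determine the required accuracy, including its leading constant.

## I. Introduction

Consider $n$ agents that wish to solve

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x). \tag{P1}$$

Only agent $i$ knows $f_i$, and messages travel along the edges of a directed graph. Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$ is the condition number.

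One family of methods for (P1) takes gradient steps. It includes Push-DIGing [2] and its accelerated version [3]. When a doubly stochastic matrix with contraction factor $\delta$ is available, ADOM+ [4] needs $O(\sqrt\kappa/(1-\delta))$ rounds per digit of accuracy.

A second family is based on the Alternating Direction Method of Multipliers (ADMM), which requires a network-wide average in each iteration. This average is computed to a prescribed tolerance in [5], exactly in [6], and up to quantization in [7]. Rokade and Kalaimani [1] instead run a fixed number $B$ of linear averaging rounds, using the balancing weights of [9]. Their convergence theorem requires a penalty $\rho<\mu/8$ and $\delta^B<1/\kappa$, and it certifies no rate better than $1-1/(16\kappa)$ (Remark 1). Yi and Freris [8] analyze a version with inexact local minimization. They also need $\rho$ to be a small multiple of $\mu$ and $B$ to grow like $\ln\kappa$, and they obtain a rate $1-O(1/\kappa)$. Both papers report that $B=1$ works well in simulations.

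We analyze the algorithm of [1] without changing it. Our contributions are the following, where $\eta=\delta^B$.

- For $\rho\le\mu$, we remove the condition on $B$ and give the exact worst-case rate. For every $\rho>\mu$ and every $B$, we give an instance that diverges.
- We prove convergence for arbitrary $\rho>0$ under an explicit bound on $\eta$. For $\kappa\ge4$, the choice $\rho=\sqrt{\mu L}$ gives the rate $(1+\kappa^{-1/2})^{-1/2}$ once $\eta\le\kappa^{-1/4}/4$. To our knowledge, no accelerated rate was known for this algorithm.
- When $\mu\ll\rho\ll L$, we show that the largest $\eta$ guaranteeing convergence is $(2+o(1))\sqrt{\mu/\rho+\rho/L}$. We also find the corresponding threshold for a prescribed rate.

In place of the small gain theorem used in [1], we use the multipliers of Zames and Falb [10], in the exponentially weighted form of [11], [12]. Related tools were applied to centralized ADMM in [13] and, through semidefinite programs, to distributed algorithms in [14], [15]. That complex eigenvalues of a directed network can destabilize primal-dual dynamics was observed in [17]. The new ingredients here are explicit multipliers for this algorithm and examples that match them.

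Sections II and III describe the problem and the algorithm. Section IV states the main result and outlines its proof. Section V gives the matching examples, and Section VI concludes. All proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the induced norm. Let $J=\mathbf 1\mathbf 1^T/n$ and $J_\perp=I-J$. The imaginary unit is $\mathrm i$, and $\dagger$ denotes the conjugate transpose.

## II. Problem Formulation

The network is a directed graph on $n\ge2$ agents, without self-loops. Its adjacency matrix $C$ has $C_{ij}=1$ when $j$ sends to $i$. Let $D^{\rm out}$ be the diagonal matrix of out-degrees, $d_*$ the largest out-degree, and $D$ the diameter. We make the same two assumptions as [1].

**Assumption 1.** The graph is strongly connected.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

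Stack the local variables $x_i$ as the rows of $X\in\mathbb R^{n\times m}$, and let $f(X)=\sum_i f_i(x_i)$. Then (P1) becomes

$$\min_{X,Y}\ f(X)\quad\text{s.t.}\quad X=Y,\quad Y=JY. \tag{P2}$$

Its solution satisfies $X^*=JX^*$. The optimal multiplier of the constraint $X=Y$ is $A^*=-\nabla f(X^*)$, and $JA^*=0$.

## III. Algorithm

The agents start from weights $w_i(0)\in(0,1)$ with $w_i(0)\le d_*^{-(2D+1)}$. The second bound is the one in [1]. The restriction $w_i(0)<1$ matters only on a directed cycle, where unit weights would not average at all. In communication round $l\ge0$, the agents apply the matrix $W(l)$ and update their weights:

$$W(l)=I-(D^{\rm out}-C)\operatorname{diag}(w(l)),\qquad w(l+1)=\tfrac12\big(I+(D^{\rm out})^{-1}C\big)w(l).$$

Both operations use only values received from in-neighbours. The $B$ rounds of iteration $k\ge1$ together apply $W_k=W(kB-1)\cdots W((k-1)B)$.

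**Algorithm 1** ([1]). Set $X^0=Y^0=A^0=0$. For $k\ge0$,

$$
\begin{aligned}
X^{k+1}&=\arg\min_X\ f(X)+\langle A^k,X\rangle+\tfrac\rho2\|X-Y^k\|^2,\\
Y^{k+1}&=W_{k+1}X^{k+1},\\
A^{k+1}&=A^k+\rho(X^{k+1}-Y^{k+1}).
\end{aligned}
$$

Convergence of the weights was proved in [9]. We also need to know that they converge at least as fast as the network averages.

**Lemma 1.** The matrices $W(l)$ converge to a doubly stochastic matrix $W$ with $\delta:=\|W-J\|_2<1$. Moreover, $JW_k=J$, and $\|W_k-W^B\|_2=O(\sigma^k)$ for every $\sigma>\delta^B$.

The proof is in Appendix A. The network and $B$ enter our bounds only through
$$\eta:=\delta^B\in[0,1).$$

## IV. Main Result

As in [1], Algorithm 1 *converges at rate* $\lambda\in(0,1)$ if $\|X^k-X^*\|\le c_x\lambda^k$ and $\|A^k-A^*\|\le c_a\lambda^k$ for all $k$. The constants $c_x,c_a$ may depend on the instance.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

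**(a)** Let $0<\rho\le\mu$, and let $B\ge1$ be arbitrary. Let $\lambda_0$ be the larger root of
$$(L+\rho)\lambda^2-(L+2\rho\eta)\lambda+\rho\eta=0. \tag{1}$$
Then Algorithm 1 converges at every rate $\lambda\in(\lambda_0,1)$, and
$$\lambda_0<1-\frac{(1-\eta)\rho}{L+2\rho}.$$

**(b)** Let $\rho>0$ be arbitrary, and put $\alpha=\min\{\mu/\rho,1/2\}$ and $\beta=\min\{\rho/L,1/2\}$. If
$$\eta\le\tfrac14\sqrt{\max\{\alpha,\beta\}},$$
then Algorithm 1 converges at rate $(1+\min\{\alpha,\beta\})^{-1/2}$.

**(c)** For each $\epsilon\in(0,1)$ there is an $\epsilon_0>0$ with the following property. Put $\alpha=\mu/\rho$ and $\beta=\rho/L$. If $\alpha+\beta\le\epsilon_0$, $\ 0<r\le(1-\epsilon)\min\{\alpha,\beta\}$, and
$$\eta\le2(1-\epsilon)\sqrt{\alpha+\beta-2r},$$
then Algorithm 1 converges at rate $1-r$.

*Remark 1.* In the notation of [1, Theorem 1], we have $\hat c_3<1/4$. This forces $\rho<\mu/8$ and $\lambda^{-2}<1+1/(8\kappa)$. Also, $0<\hat c_2<\sqrt{\rho/L}$ gives $\gamma_1\gamma_3>\kappa$, so that theorem requires $\eta<1/\kappa$. Part (a) therefore covers its whole parameter range.

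*Remark 2.* In the long run, $B/\ln(1/\lambda)$ rounds reduce the error by a factor $e$. For $\kappa\ge4$ and $\delta>0$, the guarantees compare as follows.

| Guarantee | $\rho$ | $B$ | $B/\ln(1/\lambda)$ | At $\kappa=10^4$, $\delta=0.9$ |
|---|---|---|---|---|
| [1] | $<\mu/8$ | $\ge\frac{\ln\kappa}{\ln(1/\delta)}$ | $>16\kappa B$ | $>1.4\cdot10^7$ |
| Theorem 1(a) | $\mu$ | $1$ | $\le\frac{\kappa+2}{1-\delta}$ | $<1.1\cdot10^5$ |
| Theorem 1(b) | $\sqrt{\mu L}$ | $\big\lceil\frac{\ln(4\kappa^{1/4})}{\ln(1/\delta)}\big\rceil$ | $\le2(\sqrt\kappa+1)B$ | $<7.3\cdot10^3$ |

The proof of Theorem 1 reduces convergence to two scalar inequalities. Choose any numbers $\alpha,\beta$ with
$$0<\alpha\le\mu/\rho,\qquad 0<\beta\le\rho/L,\qquad \alpha\beta<1, \tag{2}$$
and put $\gamma=\beta/(1-\alpha\beta)$. For complex $u$ and $z$, define
$$p(u,z)=1+\alpha-\alpha u-zu(2-u),\qquad R_1(u)=\frac1{1+\alpha-u},\qquad R_2(u,z)=\frac{1-u}{p(u,z)}.$$

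**Proposition 1.** Let $\eta<\lambda<1$ and $\lambda(1+\alpha)>1$. Let
$$M(\zeta)=\frac{(1-b_0\zeta)(1-b_2\zeta)}{1-b_1\zeta},\qquad 0\le b_0\le b_1\le b_2\le\lambda,\quad b_1<\lambda. \tag{3}$$
Suppose that the following hold for all $|z|\le\eta$.

1. $p(u,z)\ne0$ whenever $|u|\le1/\lambda$.
2. For $|\zeta|=1$ and $u=\zeta/\lambda$,
$$\operatorname{Re}\frac{\gamma+R_1(u)}{M(\zeta)}>0,\qquad \operatorname{Re}\frac{\gamma+R_2(u,z)}{M(\zeta)}>0. \tag{4}$$

Then Algorithm 1 converges at rate $\lambda$.

In Appendix B, we write the error as a linear system in feedback with the gradient of a convex function. The transfer function $R_1$ governs the average of the errors, and $R_2$ governs their disagreement. Convexity gives an inequality for each multiplier of the form (3). Appendix C combines it with (4) to prove Proposition 1. Appendices D and E then choose $M$ for each part of Theorem 1.

## V. Worst-Case Examples

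By an *example* we mean a directed cycle with equal initial weights, together with quadratic functions on $\mathbb R^4$ satisfying Assumption 2. Algorithm 1 starts from zero, as prescribed. Let
$$\Lambda=\limsup_{k\to\infty}\|X^k-X^*\|^{1/k}.$$

**Theorem 2.** Let $0<\mu\le L$ and $\rho>0$, and put $\alpha=\mu/\rho$ and $\beta=\rho/L$.

**(a)** For any given $B\ge1$ and $\delta\in[0,1)$, some example has $\Lambda\ge(1+\min\{\alpha,\beta\})^{-1}$. If $\rho\le\mu$, some example has $\Lambda\ge\lambda_0$.

**(b)** If $\rho>\mu$, then for every $B\ge1$ some example has $\Lambda>1$.

**(c)** For each $\epsilon\in(0,1)$ there is an $\epsilon_0>0$, depending only on $\epsilon$, with the following property. Suppose that $\alpha+\beta\le\epsilon_0$ and $0\le r\le(1-\epsilon)\min\{\alpha,\beta\}$. Then, for every sufficiently large $B$, some example has
$$\eta\le2(1+\epsilon)\sqrt{\alpha+\beta-2r}\qquad\text{and}\qquad\Lambda>1-r.$$

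The proof is in Appendix F. Parts (a) and (b) show that both the rate and the range of $\rho$ in Theorem 1(a) are exact. Part (c) shows that the constant $2$ in Theorem 1(c) is sharp. With $r=0$, it also shows that the bound on $\eta$ in Theorem 1(b) is optimal up to an absolute factor. These are worst-case statements, and a particular network may tolerate larger penalties.

*Remark 3.* The number $(1+\min\{\alpha,\beta\})^{-1}$ is the known worst-case rate with exact averaging [16]. Take $\rho=\sqrt{\mu L}$, fix $0<y<2\sqrt2$, and let $\kappa\to\infty$. By Theorems 1(c) and 2(c), the worst-case rate over all instances with $\eta\le y\kappa^{-1/4}$ is
$$1-\frac{1-y^2/8+o(1)}{\sqrt\kappa}.$$
For fixed $y>2\sqrt2$ and large $\kappa$, some such instance diverges.

*Remark 4.* The last row of the table exceeds the order achieved by ADOM+ [4] by at most a factor $O(\ln\kappa)$. No better condition of the form $\eta\le\eta_0$ can remove this factor. Indeed, by Theorem 2(a), a guaranteed rate $1-\Omega(\kappa^{-1/2})$ requires $\rho=\Theta(\sqrt{\mu L})$. Theorem 2(c) then forces $\eta_0=O(\kappa^{-1/4})$.

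## VI. Conclusion

For any fixed $B$, the algorithm of [1] converges on all instances if and only if $\rho\le\mu$. In that range, its worst-case rate is the larger root of (1). For larger penalties, we found the required averaging accuracy up to an absolute factor, with the sharp constant when $\mu\ll\rho\ll L$. We did not determine the exact threshold at finite values of $\rho/\mu>1$. Time-varying graphs also remain to be treated.

## Appendix

### A. Proof of Lemma 1

The columns of each $W(l)$ sum to one, so $JW_k=J$. The matrix $Q=C(D^{\rm out})^{-1}$ is column stochastic and irreducible, and $v(l)=D^{\rm out}w(l)$ satisfies $v(l+1)=\frac12(I+Q)v(l)$. Hence $v(l)$ converges to a positive vector $v=Qv$ with the same sum as $v(0)$. The limit $W=I-(I-Q)\operatorname{diag}(v)$ has unit row and column sums.

Let $\sigma_0$ be the largest modulus of an eigenvalue of $\frac12(I+Q)$ other than $1$. Then $\|W(l)-W\|_2=O(\sigma_1^l)$ for every $\sigma_1>\sigma_0$. It remains to show that $W$ is nonnegative and $\sigma_0\le\delta<1$.

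If $d_*=1$, the graph is a cycle and $W=(1-\omega)I+\omega Q$, where $\omega\in(0,1)$ is the mean initial weight. This matrix is circulant, and
$$\sigma_0^2=\cos^2(\pi/n)\le1-4\omega(1-\omega)\sin^2(\pi/n)=\delta^2<1.$$

Now let $d_*\ge2$. We claim that $v_i\le1/4$ for all $i$. If $D=1$, the graph is complete, $v$ is constant, and $v_i\le d_*^{-2}$. If $D\ge2$, then $n\le1+d_*+\dots+d_*^D<2d_*^D$, so $\sum_iv_i\le nd_*^{-2D}<1/2$. The claim then follows from $v_i=\sum_{j\ne i}Q_{ij}v_j\le\sum_{j\ne i}v_j$. Thus $W$ is doubly stochastic and irreducible, with positive diagonal. The same holds for $W^TW$, so $\delta<1$ by the Perron–Frobenius theorem.

Let $Q^T\xi=\chi\xi$ with $\xi\ne0$ and $\chi\ne1$. Then $v^T\xi=0$, which gives
$$\sum_iv_i|\xi_i|^2\le\sum_iv_i|(J_\perp\xi)_i|^2\le\tfrac14\|J_\perp\xi\|^2.$$
On the other hand,
$$(1-\operatorname{Re}\chi)\sum_iv_i|\xi_i|^2=\operatorname{Re}\xi^\dagger(I-W^T)\xi\ge(1-\delta)\|J_\perp\xi\|^2.$$
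Hence $\operatorname{Re}\chi\le1-4(1-\delta)$. Since $|\chi|\le1$, we obtain $|(1+\chi)/2|^2\le(1+\operatorname{Re}\chi)/2\le2\delta-1\le\delta^2$. ∎

### B. Some intermediate results

Let $N=W^B-J=(W-J)^B$. Then $\|N\|_2\le\eta$ and $NJ=JN=0$. For $k\ge1$, define
$$x^k=X^k-X^*,\qquad q^k=\frac{\nabla f(X^k)-\nabla f(X^*)}\rho,\qquad g^k=q^k-\alpha x^k,\qquad \Delta^k=(W_k-W^B)X^k.$$
Set all four to zero for $k\le0$. Let $h^1=A^*/\rho-X^*$, and let $h^{k+1}=2\Delta^k-\Delta^{k-1}$ for $k\ge1$.

**Lemma 2.** For all $k\ge0$,
$$x^{k+1}+q^{k+1}=Jx^k+J_\perp q^k+N(2x^k-x^{k-1})+h^{k+1}. \tag{5}$$

*Proof.* The optimality condition of the $X$ update is
$$x^{k+1}+q^{k+1}=Y^k-X^*-(A^k-A^*)/\rho. \tag{6}$$
For $k=0$, this is (5). Let $k\ge1$. Since $JY^k=JX^k$ and $JA^k=JA^*=0$, equation (6) gives $J(x^{k+1}+q^{k+1})=Jx^k$. Subtracting consecutive instances of (6) gives
$$x^{k+1}+q^{k+1}=x^k+q^k-X^k+2Y^k-Y^{k-1}.$$
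Apply $J_\perp$, and use $J_\perp X^k=J_\perp x^k$ and $J_\perp Y^j=Nx^j+\Delta^j$ for $j\ge0$. Adding the two components gives (5). ∎

**Lemma 3.** A multiplier of the form (3) can be written as $M(\zeta)=1-\sum_{j\ge1}c_j\zeta^j$, with $c_j\ge0$ and $\sum_jc_j\lambda^{-j}\le1$. In particular, $\operatorname{Re}M(\zeta)\ge1-\lambda>0$ for $|\zeta|\le1$.

*Proof.* The Taylor coefficients $e_j$ of $(1-b_0\zeta)/(1-b_1\zeta)$ satisfy $0\le e_j\le b_1e_{j-1}$. Hence $c_j=b_2e_{j-1}-e_j\ge0$. The series converges at $1/\lambda$ because $b_1<\lambda$, and $\sum_jc_j\lambda^{-j}=1-M(1/\lambda)\le1$. It follows that $\sum_jc_j\le\lambda$. ∎

A hat denotes division by $\lambda^k$, as in $\hat x^k=\lambda^{-k}x^k$.

**Lemma 4.** Under (2), for every $K\ge1$,
$$\sum_{k=1}^K\Big\langle\hat g^k-\sum_{j\ge1}c_j\hat g^{k-j},\ \hat x^k-\gamma\hat g^k\Big\rangle\ge0. \tag{7}$$

*Proof.* Let
$$\varphi(x)=\frac{f(X^*+x)-f(X^*)-\langle\nabla f(X^*),x\rangle}{\rho}-\frac\alpha2\|x\|^2.$$
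This function is convex and attains its minimum value $0$ at the origin. Its gradient is Lipschitz with constant $1/\beta-\alpha=1/\gamma$, and $g^k=\nabla\varphi(x^k)$. Its conjugate $\varphi^*$ is therefore $\gamma$-strongly convex. Thus $\Psi=\varphi^*-\frac\gamma2\|\cdot\|^2$ is convex, $\Psi\ge\Psi(0)=0$, and $x^k-\gamma g^k\in\partial\Psi(g^k)$.

Since $\sum_jc_j\lambda^j\le1$, convexity gives
$$\Psi\Big(\sum_jc_j\lambda^jg^{k-j}\Big)\le\sum_jc_j\lambda^j\Psi(g^{k-j}).$$
Put $\Psi_k=\lambda^{-2k}\Psi(g^k)\ge0$. By the subgradient inequality, the $k$th term of (7) is at least $\Psi_k-\sum_jc_j\lambda^{-j}\Psi_{k-j}$. Sum over $k$ and apply Lemma 3. ∎

### C. Proof of Proposition 1

*Step 1: the linear system.* Write $p(u,N)=(1+\alpha-\alpha u)I-u(2-u)N$, and let
$$R(u)=R_1(u)J+(1-u)p(u,N)^{-1}J_\perp,\qquad T(u)=R_1(u)J+p(u,N)^{-1}J_\perp.$$
By the hypotheses, neither has a pole in $|u|\le1/\lambda$. Substitute $q^k=g^k+\alpha x^k$ in (5), and separate the components along $J$ and $J_\perp$. For the formal power series $x(u)=\sum_kx^ku^k$, and likewise for $g$ and $h$, this gives
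$$x(u)=-R(u)g(u)+T(u)h(u). \tag{8}$$

*Step 2: from scalars to matrices.* Fix $|u|=1/\lambda$, and let $F=u(2-u)N/(1+\alpha-\alpha u)$. Condition 1 implies
$$\|F\|_2\le s:=\frac{\eta|u(2-u)|}{|1+\alpha-\alpha u|}<1.$$
For a complex unit vector $\xi$, the vector $\xi'=(I-F)^{-1}\xi$ satisfies $\|\xi'-\xi\|\le s\|\xi'\|$. Completing the square gives
$$\Big\|\xi'-\frac{\xi}{1-s^2}\Big\|\le\frac s{1-s^2}.$$
So $\xi^\dagger\xi'$ lies in the disc $\{1/(1-y):|y|\le s\}$. In other words, $\xi^\dagger p(u,N)^{-1}\xi=1/p(u,z)$ for some $|z|\le\eta$.

The ranges of $J$ and $J_\perp$ are orthogonal and invariant under $R(u)$. Hence (4) and compactness give an $\epsilon_1>0$ such that
$$\operatorname{Re}\frac{\xi^\dagger(\gamma I+R(\zeta/\lambda))\xi}{M(\zeta)}\ge\epsilon_1\|\xi\|^2\qquad\text{for all }|\zeta|=1,\ \xi\in\mathbb C^n. \tag{9}$$

*Step 3: a bound on the gain.* Fix $K$, and identify sequences with power series in $\zeta$. Let $v$ and $\tilde h$ be the sequences $M\hat g$ and $\hat h$, with all terms after time $K$ set to zero. Define
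$$\tilde g=v/M,\qquad \tilde x=-R(\zeta/\lambda)\tilde g+T(\zeta/\lambda)\tilde h.$$
These sequences are square summable, because $1/M$, $R(\zeta/\lambda)$ and $T(\zeta/\lambda)$ have no poles in $|\zeta|\le1$. By (8), they agree with $\hat g$ and $\hat x$ up to time $K$. Lemma 4, Parseval's identity and (9) now give
$$0\le\langle v,\tilde x-\gamma\tilde g\rangle_{\ell_2}\le-\epsilon_1\|v\|_{\ell_2}^2+\max_{|u|=1/\lambda}\|T(u)\|_2\,\|v\|_{\ell_2}\|\tilde h\|_{\ell_2}.$$
This bounds $\|v\|_{\ell_2}$, and hence $\|\tilde x\|_{\ell_2}$, by a multiple of $\|\tilde h\|_{\ell_2}$. So there is a $\Gamma$, independent of $K$, with
$$\sum_{k=1}^K\|\hat x^k\|^2\le\Gamma\sum_{k=1}^K\|\hat h^k\|^2. \tag{10}$$

*Step 4: the transient of the weights.* Choose $\sigma\in(\eta,\lambda)$. By Lemma 1, there is a $\Gamma'$ with
$$\|\hat h^k\|^2\le\Gamma'\Big[(\sigma/\lambda)^{2k}+\sigma^{2k}\big(\|\hat x^{k-1}\|^2+\|\hat x^{k-2}\|^2\big)\Big].$$
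The first term is summable. Once $\Gamma\Gamma'\sigma^{2k}\le1/4$, the other terms together contribute at most half of the left side of (10). Hence that side is bounded in $K$, and $\|x^k\|=O(\lambda^k)$.

Finally, $\|q^k\|\le(L/\rho)\|x^k\|$ and $Y^k-X^*=W^Bx^k+\Delta^k$ for $k\ge1$. So (6) gives $\|A^k-A^*\|=O(\lambda^k)$. ∎

### D. Proof of Theorem 1(a)

The left side of (1) equals
$$\rho(2\lambda-1)(\lambda-\eta)-(L-\rho)\lambda(1-\lambda). \tag{11}$$
It is nonpositive at $1/2$ and at $\eta$, and positive at $1$. Thus $\max\{1/2,\eta\}\le\lambda_0<1$. With $r_0=1-\lambda_0$, equation (1) reads
$$r_0(L+2\rho-2\rho\eta)=\rho(1-\eta)+(L+\rho)r_0^2,$$
which gives the stated bound on $\lambda_0$.

Fix $\lambda\in(\lambda_0,1)$. By increasing $L$ slightly if necessary, we may assume that $L>\rho$. Take $\alpha=1$ and $\beta=\rho/L$, so that $\gamma=\rho/(L-\rho)$. Then $p(u,z)=(2-u)(1-zu)$, and condition 1 of Proposition 1 holds. Put
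$$y=\frac\eta\lambda<1,\qquad s=\frac{1-\lambda}{2\lambda-1},\qquad S=\frac{1-u}{2-u}.$$
Positivity of (11) means that $\gamma(1-y)>s$.

We have $R_2=S/(1-zu)$, and $1/(1-zu)$ lies in the disc with centre $1/(1-y^2)$ and radius $y/(1-y^2)$. Since $\operatorname{Re}M>0$,
$$(1-y^2)\operatorname{Re}\big[\overline M(\gamma+R_2)\big]>(1+y)s\operatorname{Re}M+\operatorname{Re}(\overline MS)-y|M||S|.$$
The right side is affine in $y$, so it suffices to check that it is nonnegative at $y=0$ and $y=1$. Hence (4) follows from
$$\operatorname{Re}\frac{R_1}M\ge0,\qquad s\operatorname{Re}M+\operatorname{Re}(\overline MS)\ge0,\qquad 2s\operatorname{Re}M+\operatorname{Re}(\overline MS)\ge|M||S|. \tag{12}$$

*Case $2\lambda^2\le1$.* Take $M=1$. Then $\operatorname{Re}R_1>0$, because $|u|<2$. As $u$ runs over $|u|=1/\lambda$, the point $S$ runs over the circle with diameter $[-s,s']$, where $s'=(1+\lambda)/(1+2\lambda)$. The condition $2\lambda^2\le1$ is equivalent to $s'\le s$. Thus $|S|\le s$, which gives (12).

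*Case $2\lambda^2>1$.* Take $M=(1-\lambda\zeta)/(1-\zeta/(2\lambda))$. Then $R_1/M=1/(2(1-\lambda\zeta))$ has positive real part. Put
$$G=|1-\zeta/(2\lambda)|^2,\qquad t=|1-\zeta|^2,\qquad t_0=\frac{(1-\lambda)^2}{2\lambda}.$$
Using $\operatorname{Re}\zeta=1-t/2$ and $|1-\lambda\zeta|=\lambda|1-\zeta/\lambda|$, we compute
$$
\begin{aligned}
G\,s\operatorname{Re}M&=t_0+\frac{s(2\lambda^2+1)}{4\lambda}\,t\ \ge\ t_0,\\
G\operatorname{Re}(\overline MS)&=-t_0+\frac{1+\lambda^2}{4\lambda}\,t\ \ge\ -t_0+\frac t2,\\
G\,|M||S|&=t_0+\frac t2.
\end{aligned}
$$
These relations imply (12). In both cases, Proposition 1 applies. ∎

### E. Proofs of Theorem 1(b) and 1(c)

We first express (4) through angles. By conjugate symmetry, it is enough to consider $\zeta=e^{-\mathrm i\theta}$ with $\theta\in[0,\pi]$. Let $\tau=\tan(\theta/2)$. For $t\in[0,1)$, define
$$[t]=\frac{1-t}{1+t},\qquad \psi_t=\arctan\frac{[t]}\tau,$$
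taking limits at $\theta=0$ and $\theta=\pi$. The angle $\psi_t$ is nonincreasing in $t$, and $\psi_{1/3}=\pi/2-\arctan2\tau$. From
$$1-t\zeta=e^{-\mathrm i\theta/2}\big((1-t)\cos\tfrac\theta2+\mathrm i(1+t)\sin\tfrac\theta2\big)$$
we get
$$\arg(1-t\zeta)=\frac{\pi-\theta}2-\psi_t\in[0,\arcsin t]. \tag{13}$$

**Lemma 5.** Assume (2) and $\eta<\lambda<1$. Suppose that $a_1=1/(\lambda(1+\alpha))$ and $a_2=1/(\lambda(1+\beta))$ are less than $1$. Let $b_2\le\min\{\lambda,a_2\}$ satisfy $b_1:=a_1b_2\ge1/3$. With $u=\zeta/\lambda$, put
$$\Theta=\psi_{a_2}+\psi_{b_1}-\psi_{b_2}+\arctan2\tau,$$
$$s_1=\frac{\eta|u(2-u)|}{|1+\alpha-\alpha u|},\qquad s_2=\frac{\beta\eta|u(2-u)|}{|1+\beta-u|},\qquad s=s_1+s_2.$$
Then $\psi_{a_2}+\arctan2\tau\le\Theta\le\pi/2$. If
$$s<\sin\Theta\quad\text{and}\quad s^2+\alpha^2a_1^2<1\qquad\text{for all }\theta\in[0,\pi], \tag{14}$$
then Algorithm 1 converges at rate $\lambda$.

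*Proof.* The bounds on $\Theta$ follow from $\psi_{a_2}\le\psi_{b_2}\le\psi_{b_1}\le\psi_{1/3}$. We apply Proposition 1 with $b_0=1/3$. Since $\alpha a_1<1$, the function $1+\alpha-\alpha u$ has no zero in $|u|\le1/\lambda$. Condition 1 then follows from $s_1<1$ and the maximum principle.

We have $M/R_1=(1+\alpha)(1-a_1\zeta)M$. By (13), an argument of this number is
$$\arg(1-\zeta/3)+\arg(1-a_1\zeta)+(\psi_{b_1}-\psi_{b_2})=\frac\pi2+(\arctan2\tau-\theta)+(\psi_{b_1}-\psi_{b_2}-\psi_{a_1}).$$
The three terms on the left are nonnegative. Both brackets on the right are nonpositive, because $\arctan$ is subadditive on $[0,\infty)$ and $[a_1b_2]\le[a_1]+[b_2]$. So $\operatorname{Re}(R_1/M)\ge0$. Together with $\operatorname{Re}(\gamma/M)>0$, this gives the first inequality in (4).

For the second inequality, note that
$$(1-\alpha\beta)(\gamma+R_2)=\frac{1+\beta-u-\beta zu(2-u)}{p(u,z)}. \tag{15}$$
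At $z=0$, formula (13) shows that $M/(\gamma+R_2)$ has argument
$$\Theta-\pi/2+\arg(1-\alpha a_1\zeta)\ \in\ [\Theta-\pi/2,\ \arcsin(\alpha a_1)].$$
Moving $z$ within $|z|\le\eta$ changes this argument by at most $\arcsin s_1+\arcsin s_2\le\arcsin s$. By (14), it stays in $(-\pi/2,\pi/2)$. ∎

**Proof of part (b).** Let $\lambda$ be the stated rate, $U=1/\lambda$, and $\bar\alpha=\max\{\alpha,\beta\}\le1/2$. Then $\eta<\lambda$ and $U^2=1+\min\{\alpha,\beta\}$, so $a_1,a_2\le\lambda$. Take $b_2=a_2$, which gives $b_1=1/(1+\bar\alpha)\ge2/3$.

With $y=[b_1]=\bar\alpha/(2+\bar\alpha)$, we have $\Theta=\arctan(y/\tau)+\arctan2\tau$. Hence
$$\tan\Theta=\frac{y/\tau+2\tau}{1-2y}\ge\frac{\sqrt{8y}}{1-2y},$$
and therefore
$$\sin^2\Theta\ge\frac{8y}{(1+2y)^2}=\frac{8\bar\alpha(2+\bar\alpha)}{(2+3\bar\alpha)^2}\ge\frac{80}{49}\bar\alpha.$$

The functions $s_1^2$ and $s_2^2$ are linear fractional in $\cos\theta$, so each is largest at $u=U$ or at $u=-U$.

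- At $u=U$, we have $U(2-U)\le1$, $\ 1+\alpha-\alpha U\ge1/2$ and $1+\beta-U\ge\beta/2$. Thus $s_1,s_2\le2\eta$.
- At $u=-U$, we have $U(2+U)\le3U^2\le3\min\{1+\alpha,1+\beta\}$. Thus $s_1\le3\eta$ and $s_2\le3\beta\eta\le2\eta$.

It follows that $s\le5\eta$, so $s^2\le\frac{25}{16}\bar\alpha<\sin^2\Theta$. Also,
$$s^2+\alpha^2a_1^2\le\frac{25}{32}+\frac{\alpha^2}{1+\alpha}\le\frac{25}{32}+\frac16<1.$$
Lemma 5 applies. ∎

**Proof of part (c).** Fix $\epsilon$. All estimates below hold as $\alpha+\beta\to0$, uniformly in the admissible $r$ and $\eta$. Let $\lambda=1-r$ and $\vartheta=\sqrt{\alpha+\beta-2r}$. Then
$$\alpha-r\ge\epsilon\alpha,\qquad \beta-r\ge\epsilon\beta,\qquad \epsilon(\alpha+\beta)\le\vartheta^2\le\alpha+\beta.$$
Consequently, $1-a_1=(1+o(1))(\alpha-r)$ and $1-a_2=(1+o(1))(\beta-r)$.

Take $b_2=1/(1+\beta)=\lambda a_2$. For small $\alpha+\beta$, all hypotheses of Lemma 5 other than (14) hold. The numbers $y_1=[a_2]$, $y_2=[b_2]$ and $y_3=[b_1]$ satisfy
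$$y_1=(1+o(1))\frac{\beta-r}2,\qquad y_2=(1+o(1))\frac\beta2,\qquad y_3-y_2=(1+o(1))\frac{\alpha-r}2.$$
In particular, $y_1+y_3-y_2=(1+o(1))\vartheta^2/2$ and $y_3=O(\vartheta^2)$.

For small $\alpha+\beta$, we have $|u(2-u)|\le4$, $\ |1+\alpha-\alpha u|\ge1/2$ and $|1+\beta-u|\ge\epsilon\beta/2$. Thus $s\le K_0\vartheta$ for all $\theta$, where $K_0\ge1$ depends only on $\epsilon$. This gives the second inequality in (14).

For the first inequality, observe that if $\tau\ge y_2$, then
$$\psi_{b_1}-\psi_{b_2}=\arctan\frac{(y_3-y_2)\tau}{\tau^2+y_2y_3}\ge\arctan\frac{y_3-y_2}{\tau+y_3}.$$
By subadditivity of $\arctan$,
$$\Theta\ge\arctan\Big(\frac{y_1+y_3-y_2}{\tau+y_3}+2\tau\Big)\qquad\text{for }\tau\ge y_2. \tag{16}$$
Put $K_1=4K_0$, and consider four ranges of $\tau$.

1. If $\tau\le y_2$, then $\Theta\ge\arctan(y_1/y_2)\ge\arctan(\epsilon/2)$, whereas $s=o(1)$.
2. If $y_2\le\tau\le\vartheta/K_1$, then (16) gives $\sin\Theta\ge(K_1/2-o(1))\vartheta>s$.
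3. If $\tau\ge K_1\vartheta$, then $\Theta\ge\arctan2\tau$ gives $\sin\Theta\ge(2K_1-o(1))\vartheta>s$.
4. If $\vartheta/K_1\le\tau\le K_1\vartheta$, then (16) and $\vartheta^2/(2\tau)+2\tau\ge2\vartheta$ give $\sin\Theta\ge(2-o(1))\vartheta$. In this range, $u=1+o(1)$ and $|1+\beta-u|\ge\sin\theta\ge\tau$. So $s_1=(1+o(1))\eta$ and $s_2=O(\vartheta^2)$. Hence $s\le(2-2\epsilon+o(1))\vartheta$.

Thus (14) holds once $\alpha+\beta$ is small enough, and Lemma 5 applies. ∎

### F. Proof of Theorem 2

Here $\alpha=\mu/\rho$, $\beta=\rho/L$ and $\nu=(L-\mu)/\rho$. Index the agents by $j$ modulo $n$, and let agent $j$ receive from agent $j+1$. Give every agent the initial weight $\omega\in(0,1)$. The weights then remain constant, so $\Delta^k=0$. Put
$$\varpi=e^{2\pi\mathrm i/n},\qquad z=(1-\omega+\omega\varpi)^B. \tag{17}$$
The vector $(\varpi^j)_j$ is an eigenvector of $N$ with eigenvalue $z$. The formula for $\delta$ in Appendix A shows that $\eta=|z|$.

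**Lemma 6.** Let $t\in[0,1]$, and let $u_0$ be a root of the polynomial
$$\chi_t(u,z)=(1+\alpha-u)\,p(u,z)+\nu\big[t\,p(u,z)+(1-t)(1-u)(1+\alpha-u)\big].$$
Then $u_0\ne0$, and some example on this cycle has $\Lambda\ge1/|u_0|$.

*Proof.* We have $\chi_t(0,z)=(1+\alpha)(1+\alpha+\nu)>0$, so $u_0\ne0$. Identify $\mathbb R^4$ with $\mathbb C^2$. Let
$$v_j=(\sqrt t,\ \sqrt{1-t}\,\varpi^j)^T,\qquad H_j=\alpha I+\nu v_jv_j^\dagger.$$
Given $c\in\mathbb C^2$, put $x^*=(-c_1,0)^T$ and $a_j^*=\rho(0,c_2\varpi^j)^T$, and define
$$f_j(x)=\tfrac\rho2(x-x^*)^\dagger H_j(x-x^*)-\operatorname{Re}\big((a_j^*)^\dagger x\big).$$
The Hessian of $f_j$ has eigenvalues $\mu$ and $L$. Since $\sum_ja_j^*=0$, the minimizer of (P1) is $x^*$, and the optimal multipliers are the $a_j^*$.

Consider the arrays whose $j$th row is $(\xi_1,\xi_2\varpi^j)$, with coordinates $\xi\in\mathbb C^2$. This space contains $h^1$, whose coordinates are $c$. On this space, $J$ acts as $\operatorname{diag}(1,0)$ and $N$ acts as $\operatorname{diag}(0,z)$. The map $x^k\mapsto q^k$ acts as $\alpha I+\nu v_0v_0^T$. By (5), the errors stay in this space, and the generating function of their coordinates satisfies
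$$\Phi(u)\sum_{k\ge1}\xi^ku^k=uc,$$
where
$$\Phi(u)=\operatorname{diag}\big(1+\alpha-u,\ p(u,z)\big)+\nu\operatorname{diag}(1,1-u)\,v_0v_0^T.$$
The determinant of $\Phi(u)$ is $\chi_t(u,z)$, so $\Phi(u_0)$ is singular. Choose $c$ outside its range. Then the series cannot converge absolutely at $u_0$, which gives $\Lambda\ge1/|u_0|$. ∎

**Proof of part (a).** Take $n=2$ and $\omega=(1-\delta)/2$, so that $z=\eta$. For $t=0$,
$$\chi_0(u,\eta)=(1+\alpha-u)\big(1+(1-u)/\beta-\eta u(2-u)\big).$$
The first factor gives an example with $\Lambda\ge1/(1+\alpha)$. This suffices when $\rho>L$, since then $\alpha<\beta$.

At $u=1/\lambda$, the second factor is the left side of (1) divided by $\rho\lambda^2$. If $\rho\le L$, that left side is nonpositive at $\lambda=1/(1+\beta)$. Its larger root $\lambda_0$ is then real, and we obtain an example with $\Lambda\ge\lambda_0\ge1/(1+\beta)$. ∎

**Proof of part (b).** For $t=1$, we have $\chi_1(u,z)=(1+\alpha+\nu-u)\,p(u,z)$. Since $\alpha<1$,
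$$p(0,-1)=1+\alpha>0,\qquad p(-1,-1)=2(\alpha-1)<0.$$
So $p(\cdot,-1)$ has a root in $(-1,0)$. Take $n=2B$. As $\omega\to1$, the number $z$ in (17) tends to $-1$. By continuity of roots, $\chi_1(\cdot,z)$ has a root in the open unit disc for some $\omega<1$. Lemma 6 gives $\Lambda>1$. ∎

**Proof of part (c).** *Step 1: an eigenvalue that prevents the rate $1-r$.* Let $\vartheta=\sqrt{\alpha+\beta-2r}$. As before, $\alpha,\beta,r=O(\vartheta^2)$, with constants depending only on $\epsilon$. Take
$$u=\frac{e^{-\mathrm i\vartheta}}{1-r+\vartheta^3},\qquad z=\mathrm iy,\qquad 0\le y\le4\vartheta.$$
Then $1-u=\mathrm i\vartheta+\vartheta^2/2-r+O(\vartheta^3)$ and $p(u,z)=1-\mathrm iy+O(\vartheta^3)$. Use (15) and the identity
$$(1-\alpha\beta)(\gamma+R_1)=\frac{1+\beta(1-u)}{1+\alpha-u}.$$
They show that $\gamma+R_1$ and $\gamma+R_2$ are nonzero, and that
$$
\begin{aligned}
\arg(\gamma+R_1)&=-\frac\pi2+\frac{\alpha-r}\vartheta+\frac\vartheta2+O(\vartheta^2),\\
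\arg(\gamma+R_2)&=\frac\pi2-\frac{\beta-r}\vartheta-\frac\vartheta2+y+O(\vartheta^2).
\end{aligned}
$$
The difference of these arguments is $\pi-2\vartheta+y+O(\vartheta^2)$. It is continuous in $y$, so it equals $\pi$ at some $y_0=2\vartheta+O(\vartheta^2)$.

At $z_0=\mathrm iy_0$, there is therefore a $t\in(0,1)$ with $t(\gamma+R_1)+(1-t)(\gamma+R_2)=0$. Since $\nu=1/\gamma$,
$$\chi_t(u,z_0)=\nu(1+\alpha-u)\,p(u,z_0)\big[\gamma+tR_1+(1-t)R_2\big]=0.$$
For small $\epsilon_0$, we have $0<|z_0|<\min\{1,\,2(1+\epsilon)\vartheta\}$. Also, $|u|<1/(1-r)$. By continuity of roots, $z_0$ has an open neighbourhood $\mathcal U$ in which every $z$ satisfies two conditions: $|z|<2(1+\epsilon)\vartheta$, and $\chi_t(\cdot,z)$ has a root of modulus less than $1/(1-r)$.

*Step 2: a cycle with such an eigenvalue.* Consider the logarithmic spiral $s\mapsto\exp(s(\varpi-1))$ for $s>0$ and $n\ge3$. Each full turn multiplies its modulus by $e^{-2\pi\tan(\pi/n)}$. It therefore meets the ray through $z_0$ at a point whose modulus lies between $e^{-2\pi\tan(\pi/n)}|z_0|$ and $|z_0|$. For large $n$, this point belongs to $\mathcal U$.

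Fix such an $n$ and the corresponding $s$, and take $\omega=s/B$. As $B\to\infty$, the number $z$ in (17) converges to $\exp(s(\varpi-1))$. Hence, for all large $B$, we have $\omega\in(0,1)$ and $z\in\mathcal U$. Lemma 6 then gives an example with $\eta=|z|<2(1+\epsilon)\vartheta$ and $\Lambda>1-r$. ∎
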